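# Kernel policies fail beyond the $H_\infty$ radius for high-dimensional nearly linear-quadratic regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Razaviyayn and Xu study policy gradient over *kernel policies* $u=-K_1x-K_2\phi(x)$ for the system $x_{t+1}=Ax_t+C\phi(x_t)+Bu_t$, with a small nonlinearity $\phi$. We determine how large the Lipschitz constant of $\phi$ can be before this class may contain no policy of finite cost. For $k$ copies of any stabilizable plant, coupled through $\phi$, the threshold is the optimal full-information $H_\infty$ radius, up to a factor $1+O(k^{-1/2})$. Beyond the threshold, we construct one smooth kernel that gives infinite cost to all kernel policies at once. This barrier belongs to the policy class: for unrestricted feedback and $k\ge2$, the threshold is exactly the distance to unstabilizability. On a single $n$-dimensional plant with bounded matrices, the two thresholds can differ by a factor exponential in $n$.

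## 1 Introduction

The linear-quadratic regulator (LQR) is the basic continuous control problem on which policy gradient is known to converge globally [3]. Two papers extend this theory to linear systems with a small nonlinear term. Qu, Yu, Low and Wierman [2] optimize over linear policies. Han, Razaviyayn and Xu [1] also let the policy use the kernel basis that generates the nonlinearity.

Both guarantees require very small Lipschitz constants. Tighter thresholds are proposed as future work in [2], and the experiments in [1] succeed well outside the proved range. Any improved guarantee needs at least one policy of finite cost in the class being searched. We ask when such a policy is sure to exist.

The small gain theorem gives a sufficient condition, under which one choice of gains works for every nonlinearity. A learning algorithm needs less, because it tunes the gains to the nonlinearity it actually faces. A lower bound must therefore produce a single real, memoryless, time-invariant nonlinearity that defeats every choice of gains.

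**Our Contributions.** We construct such a nonlinearity. For every plant, the resulting bound matches the small gain condition as the number of coupled copies grows (Theorem 4.2). In that limit, tuning the gains to the nonlinearity adds nothing to the tolerance of a robust design. The theorem covers the policy classes of both [1] and [2].

For comparison, we find the threshold for unrestricted feedback (Theorem 4.4) and show that it can be exponentially larger (Theorem 5.1). We also give three-dimensional examples that meet the standing assumptions of [1], with both Lipschitz constants arbitrarily small. In them, every admissible policy has infinite cost, while a simple feedback outside the class nearly matches the LQR cost.

**Related Work.** Three lines of work are relevant.

The first concerns policy optimization. Spurious local minima and disconnected sets of finite-cost policies appear in [2], and local minima for nonlinear policies appear in [4]. In those examples a good policy exists but may be missed. Our obstruction applies to every algorithm that returns a policy in the class.

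The second is robust control. The sufficiency half of Theorem 4.2 is the small gain theorem [5]. Its classical converses choose the perturbation after the controller, and they use complex or dynamic perturbations or require a common quadratic Lyapunov function [6, 7]. Kharitenko and Scherer [12] use copies of a *fixed* loop to prove that a multiplier test is exact. In our setting the gains are chosen last and may couple the copies arbitrarily. We borrow several tools:

- second singular values from the theory of real stability radii [10];
- a conformal map from gain margin optimization [11];
- the description of controllers by their closed-loop responses [21];
- the optimality of static gains [8], which we derive in the form we need from Willems' required supply [9].

The third concerns the limits of general feedback. The distance to uncontrollability [13] is defined through constant linear perturbations. Its dual was studied in connection with constant-gain observers for Lipschitz systems in [14, 15]. The thresholds in [16, 17] concern an unknown nonlinearity, whereas ours is known. Our proof of Theorem 4.4 adapts the three-annulus argument of geometric analysis [18] and the integration of differential controllers along a path [19].

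**Notation.** We write $\|\cdot\|$ for the Euclidean, spectral and $\ell^2$ norms, and $\rho(\cdot)$ for the spectral radius. The two largest singular values are $\sigma_1\ge\sigma_2$, with $\sigma_2=0$ for a single row or column. The symbol $\top$ denotes transposition without conjugation. We set $\|g\|_\infty=\max_{|\zeta|\le1}\|g(\zeta)\|$ and $1/0=\inf\emptyset=\infty$.

## 2 Problem Setup

A *plant* is a triple $\Sigma=(A,B,C)$ of real matrices of sizes $n\times n$, $n\times p$ and $n\times d$. The dynamics and cost are
$$
x_{t+1}=Ax_t+C\phi(x_t)+Bu_t,\qquad 
\mathcal C=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).\tag{2.1}
$$
An *$\ell$-kernel* is a differentiable, $\ell$-Lipschitz map $\phi:\mathbb R^n\to\mathbb R^d$ with $\phi(0)=0$ and Lipschitz Jacobian $\nabla\phi$. We call the Lipschitz constant $\ell'$ of $\nabla\phi$ the *curvature*.

We consider three policy classes $\Pi$:

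- $\mathrm{ker}$: the policies $u=-K_1x-K_2\phi(x)$, identified with $K=(K_1,K_2)$;
- $\mathrm{lin}$: the subclass with $K_2=0$;
- $\mathrm{all}$: all Borel feedback laws $u=\pi(x)$.

Put $A_K=A-BK_1$ and $C_K=C-BK_2$. We call $K$ *nominally stable* if $\rho(A_K)<1$. The admissible set in [1] is
$$
\Omega=\{K:\ \|A_K^t\|\le c_1\rho_1^t\ \text{ for all }t\ge1,\ \ \|C_K\|\le c_2\},\qquad c_1,c_2>1,\quad \rho_1\in(0,1).
$$

Unless stated otherwise, $x_0$ is standard Gaussian. We also treat the setting of [1], in which $\|x_0\|\le D_0$ and the following *excitation condition* holds: $\mathbb E[\psi(x_0)\psi(x_0)^\top]\succ0$, where $\psi(x)=(x,\phi(x))$.

The *tolerance* of a class is
$$
\ell_\Pi(\Sigma)=\sup\{\ell:\ \text{for every $\ell$-kernel, some policy in $\Pi$ has finite cost}\}.
$$
The policy may depend on the kernel. Finally, let $\Sigma^k=(I_k\otimes A,I_k\otimes B,I_k\otimes C)$. Kernels and policies for $\Sigma^k$ act on the whole state in $\mathbb R^{kn}$ and need not respect the blocks.

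## 3 Proposed Construction and Algorithm

**A kernel that defeats every policy.** The construction has three steps. We first show that each nominally stable $K$ is destabilized by a small real linear perturbation. We then flatten that perturbation near a periodic orbit. This produces a trap that also catches all policies near $K$. Countably many traps suffice, and we place them on disjoint annuli by rescaling, which preserves Lipschitz constants.

**A feedback outside the class.** For $\Delta=(\Delta_0,\dots,\Delta_{T-1})$, write the final state of the system $x_{t+1}=(A+C\Delta_t)x_t+Bu_t$ as
$$x_T=\Phi_\Delta x_0+\mathcal R_\Delta\mathbf u,\qquad \mathbf u=(u_0,\dots,u_{T-1}).$$
For $\lambda>0$, define the regularized steering map
$$
U_\Delta=-\mathcal R_\Delta^\top(\mathcal R_\Delta\mathcal R_\Delta^\top+\lambda I)^{-1}\Phi_\Delta .\tag{3.1}
$$
Algorithm 1 moves the initial state gradually from $0$ to $x$ and corrects the inputs along the way.

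> **Algorithm 1: Steering by Continuation**
>
> **Input:** state $x$, horizon $T$, parameter $\lambda$, number of steps $N$.
>
> 1. Set $\mathbf u^{(0)}=0$.
> 2. For $i=0,\dots,N-1$: simulate (2.1) from $(i/N)x$ with inputs $\mathbf u^{(i)}$, record $\Delta_t=\nabla\phi(x_t)$, and set $\mathbf u^{(i+1)}=\mathbf u^{(i)}+U_\Delta x/N$.
> 3. Return $\mathbf u^{(N)}$.

## 4 Main Results

We use one assumption throughout. It is weaker than the controllability required in [1].

**Assumption 4.1.** The pair $(A,B)$ is stabilizable, and the cost matrices are positive definite.

Fix any $A_0=A-BK_1^0$ with $\rho(A_0)<1$, and put $\tau=\sum_{t\ge0}\|A_0^t\|$. A gain from $\Omega$ gives $\tau\le c_1/(1-\rho_1)$.

### 4.1 The Threshold for Kernel and Linear Policies

For the plant $\Sigma$ and $\Pi\in\{\mathrm{lin},\mathrm{ker}\}$, define
$$
G_K(\zeta)=\zeta(I-\zeta A_K)^{-1}C_K,\qquad
\gamma_\Pi=\inf\{\|G_K\|_\infty:\ K\in\Pi\text{ nominally stable}\}.
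$$
Thus $\gamma_{\rm lin}$ and $\gamma_{\rm ker}$ are the optimal state-feedback and full-information $H_\infty$ levels.

**Theorem 4.2.** *For $\Pi\in\{\mathrm{lin},\mathrm{ker}\}$ and every $k\ge1$,*
$$
\frac1{\gamma_\Pi}\ \le\ \ell_\Pi(\Sigma^k)\ \le\ \frac{\big(1+2\sqrt{\tau/k}\big)^2}{\gamma_\Pi}.
$$
*More precisely, the following hold for $\Sigma^k$.*

*(a) If $\ell\gamma_\Pi<1$, then one $K\in\Pi$ has finite cost for every $\ell$-kernel.*

*(b) Suppose $\ell\gamma_\Pi>(1+2\sqrt{\tau/k})^2$, and let $\ell'>0$. There is a $C^\infty$ $\ell$-kernel of curvature at most $\ell'$ such that $\mathcal C(K)=\infty$ for every $K\in\Pi$.*

*(c) Under the hypotheses of (b), fix $c_1,c_2,\rho_1$. There are a $C^\infty$ $\ell$-kernel of curvature at most $\ell'$ and a radius $D_0$ with the following property. If $x_0$ is uniform on the ball of radius $D_0$, then the excitation condition holds and $\mathcal C(K)=\infty$ for every $K\in\Omega\cap\Pi$.*

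Part (c) is set within the standing assumptions of [1]. It does not contradict the convergence theorem there, which imposes further smallness conditions. In particular, we do not control the product $\ell'D_0$ in (c). Section 5 gives an example in which that product is also small.

The proof uses Lemmas 6.1, 6.2 and 6.4, which are deferred to Section 6.1, and one definition. Write $X\equiv Y$ if the columns of $X-Y$ lie in the range of $B$. A *response* is a series $g(\zeta)=\sum_{j\ge1}g_j\zeta^j$ with real $n\times d$ coefficients, analytic near the closed unit disc, that satisfies
$$
(I-\zeta A)g(\zeta)\equiv\zeta C\tag{4.1}
$$
coefficient by coefficient. For $\Pi=\mathrm{lin}$ we also require $g_1=C$. Lemma 6.2 states that every response has $\|g\|_\infty\ge\gamma_\Pi$.

*Proof of Theorem 4.2.* For (a), choose $K$ with $\ell\|G_K\|_\infty<1$ and use it on each copy. By Parseval's identity, there is a constant $c$ such that for every $T$,
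$$
\|(x_t)_{t\le T}\|\le c\|x_0\|+\ell\|G_K\|_\infty\|(x_t)_{t\le T}\|.
$$
Hence the cost from $x_0$ is $O(\|x_0\|^2)$.

For (b) and (c), choose $\ell_0<\ell$ with $\ell_0\gamma_\Pi>(1+2\sqrt{\tau/k})^2$. By Lemma 6.4, it suffices to show that every nominally stable $K\in\Pi$ for $\Sigma^k$ has $\rho(A_K+C_K\Delta)\ge1$ for some real $\Delta$ with $\|\Delta\|\le\ell_0$. Suppose that some $K$ admits no such $\Delta$.

Let $g$ be the average of the $k$ diagonal $n\times d$ blocks of $G_K$. Taking diagonal blocks in the identity
$$
(I-\zeta\, I_k\otimes A)G_K-\zeta\, I_k\otimes C=-\zeta(I_k\otimes B)(K_1G_K+K_2)
$$
shows that $g$ is a response for $\Sigma$.

Set $s=2/\sqrt{k\tau}$ and $r=1/(1+s)$, so that $r/(1-r)=1/s$. For $|\zeta|\le r$, Lemma 6.1 gives a decomposition
$$
G_K(\zeta)=E+\sigma_1uv^*,\qquad \|E\|\le\frac1{\ell_0},\qquad \sigma_1\le\frac4{\ell_0s},
$$
with unit vectors $u,v$. Their blocks satisfy $\|\sum_i u_iv_i^*\|\le1$ by the Cauchy–Schwarz inequality. Therefore
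$$
\|g(\zeta)\|\le\frac1{\ell_0}\Big(1+\frac4{ks}\Big)\qquad(|\zeta|\le r).\tag{4.2}
$$

To obtain a bound on the whole disc, define
$$
\tilde g(\zeta)=\big(I+s(I-\zeta A_0)^{-1}\big)\,g(r\zeta).
$$
Since $A_0\equiv A$,
$$
(I-\zeta A)\tilde g\equiv(I-\zeta A_0)\tilde g=r^{-1}(I-r\zeta A_0)g(r\zeta)\equiv\zeta C .
$$
Also $\tilde g_1=(1+s)rg_1=g_1$. Thus $\tilde g$ is a response. Lemma 6.2 and (4.2) now give
$$
\ell_0\gamma_\Pi\le(1+s\tau)\Big(1+\frac4{ks}\Big)=\big(1+2\sqrt{\tau/k}\big)^2,
$$
contrary to the choice of $\ell_0$. ∎

The next example shows that equality can fail for a single copy.

**Example 4.3.** Let $B=0$ and $C=e_1$, and let $A$ be $1-\epsilon$ times the planar rotation by $2\pi/3$. Evaluating $G_K$ at $\zeta=e^{-2\pi i/3}$ gives $1/\gamma_{\rm ker}\le\sqrt2\,\epsilon$.

The inner products of a unit vector with the three rotations of $e_1$ sum to zero, so their absolute values sum to at most $2$. For $\ell=1.45\epsilon$, every $\ell$-kernel therefore satisfies
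$$\|x_3\|\le\big(1-3\epsilon+2\ell+O(\epsilon^2)\big)\|x_0\|.$$
For small $\epsilon$, it follows that $\ell_{\rm ker}(\Sigma)\ge1.45\epsilon>1/\gamma_{\rm ker}$.

### 4.2 The Threshold for Unrestricted Feedback

Define
$$
\beta=\inf\left\{\frac{\|(A^\top-zI)y\|}{\|C^\top y\|}:\ z\in\mathbb C,\ |z|\ge1,\ y\in\mathbb C^n,\ B^\top y=0,\ C^\top y\ne0\right\}.
$$
By the Hautus test, $\beta$ is the infimum of $\|\Delta\|$ over complex $\Delta$ for which $(A+C\Delta,B)$ is not stabilizable.

**Theorem 4.4.** *If $\ell<\beta$, there is a constant $M=M(\Sigma,\ell,Q,R)$ such that every $\ell$-kernel admits a Borel feedback whose cost from each $x_0$ is at most $M\|x_0\|^2$. Moreover, $\ell_{\rm all}(\Sigma^k)=\beta$ for every $k\ge2$.*

So, once there are two copies, the worst nonlinearity for unrestricted feedback is linear. The proof relies on Lemma 6.5, deferred to Section 6.2.

*Proof.* Take $T$ from Lemma 6.5, and let $\|\Delta_t\|\le\ell$ for all $t$. Given $y_0\in\ker\mathcal R_\Delta^\top$, set $y_{s+1}=(A+C\Delta_{T-1-s})^\top y_s$. Then $B^\top y_s=0$ for $s<T$, and $y_T=\Phi_\Delta^\top y_0$. The lemma gives $\|P_\Delta\Phi_\Delta\|\le1/4$, where $P_\Delta$ is the orthogonal projection onto $\ker\mathcal R_\Delta^\top$.

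By (3.1),
$$
\Phi_\Delta+\mathcal R_\Delta U_\Delta=\lambda(\mathcal R_\Delta\mathcal R_\Delta^\top+\lambda I)^{-1}\Phi_\Delta .
$$
The norm of this matrix is continuous in $\Delta$ and decreases to $\|P_\Delta\Phi_\Delta\|$ as $\lambda\downarrow0$. By compactness, one $\lambda$ makes it less than $1/2$ for all $\Delta$. Fix this $\lambda$ and put $M_0=\max_\Delta\|U_\Delta\|$.

Let $F(x,\mathbf u)$ be the state of (2.1) at time $T$. Then $F(0,0)=0$, and the Jacobian of $F$ is $(\Phi_\Delta,\mathcal R_\Delta)$ with $\Delta_t=\nabla\phi(x_t)$. Each $x_t$ is Lipschitz in $(x,\mathbf u)$, and the Jacobian is polynomial in the bounded matrices $\Delta_t$. It is therefore $O(\ell')$-Lipschitz. By Taylor's theorem, each step of Algorithm 1 changes $F$ by at most
$$\frac{\|x\|}{2N}+\frac{c\,\ell'\|x\|^2}{N^2},\qquad c=c(\Sigma,\ell).$$
For $N\ge\max(1,4c\ell'\|x\|)$, we obtain
$$
\|F(x,\mathbf u^{(N)})\|\le\tfrac34\|x\|,\qquad\|\mathbf u^{(N)}\|\le M_0\|x\|.
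$$
Repeating every $T$ steps shows that the optimal open-loop cost satisfies $V(x)\le M\|x\|^2$.

Standard dynamic programming turns this into a feedback. The total cost is jointly lower semicontinuous in the initial state and the input sequence. Since $R\succ0$, input sequences of bounded cost lie in a compact set for the product topology. Hence $V$ is lower semicontinuous and satisfies the Bellman equation, with minimizing inputs that are bounded on bounded sets of states. A lower semicontinuous function minimized over a compact set has a Borel minimizer [20, Chapter 7]. Apply this on each shell $j\le\|x\|<j+1$. Telescoping the Bellman equation bounds the cost of the resulting feedback by $V$.

Summing squares over blocks shows that $\Sigma^k$ and $\Sigma$ have the same $\beta$. Thus $\ell_{\rm all}(\Sigma^k)\ge\beta$.

Conversely, let $\ell>\beta$ and $k\ge2$. There are $y\ne0$, $|z|\ge1$ and a complex $\Delta$ with $\|\Delta\|<\ell$ such that $y^\top B=0$ and $y^\top(A+C\Delta)=zy^\top$. Identify the first two state blocks with a vector $\xi\in\mathbb C^n$. Let the first two blocks of $\phi$ be the real and imaginary parts of $\Delta\xi$, and let the others vanish. Then $y^\top\xi_{t+1}=z\,y^\top\xi_t$ for all inputs, so every policy has infinite cost. ∎

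## 5 An Explicit Example

We now separate the policy classes without using copies. For $n\ge3$ and $a\ge2$, consider the controllable plant
$$
x^1_{t+1}=u_t,\qquad x^2_{t+1}=x^1_t+\phi(x_t),\qquad x^{j+1}_{t+1}=a\,x^j_t\quad(2\le j<n),\tag{5.1}
$$
where superscripts denote coordinates. Here $\|A\|=a$, $B=e_1$ and $C=e_2$. Take $Q=I$ and $R=1$.

**Theorem 5.1.** *(a) The plant (5.1) satisfies*
$$
\tfrac{\sqrt3}{2}\,a^{2-n}\le\ell_{\rm lin}\le\ell_{\rm ker}\le2a^{2-n},\qquad \ell_{\rm all}\ge1 .
$$

*(b) Let $n=3$, let $x_0$ be uniform on the unit ball, and fix $\rho_1$ and $c_2$. There is a smooth, compactly supported function $f$ such that, for all $a\ge2$ and all $c_1$, the kernel $\phi(x)=f(x^3)/a$ has these properties:*

- *the constants $\ell$ and $\ell'$ are $O(1/a)$, and the excitation condition holds;*
- *$\mathcal C(K)=\infty$ for every $K\in\Omega$;*
- *the feedback $u=-f(ax^2)/a$ has $1+O(1/a)$ times the optimal cost of the system with $\phi=0$.*

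*Proof.* (a) For $K=0$, we have $\|G_K\|_\infty^2=\sum_{j=0}^{n-2}a^{2j}\le\frac43a^{2(n-2)}$. Theorem 4.2(a) gives the first inequality.

For every $K$,
$$e_n^\top G_K(\zeta)=a^{n-2}\zeta^{n-1}+O(\zeta^n),$$
because the input reaches $x^n$ one step later than the nonlinear term does. Suppose that $K$ is stable under all real $\Delta$ with $\|\Delta\|\le\ell_0$. Then the self-map $\omega$ of the disc given by Lemma 6.1(b) has leading coefficient $\ell_0a^{n-2}/2$. Cauchy's estimate forces $\ell_0\le2a^{2-n}$. Lemma 6.4 now gives the upper bound on $\ell_{\rm ker}$.

If $B^\top y=0$, the first entry of $(A^\top-zI)y$ equals $C^\top y$. Hence $\beta\ge1$, and Theorem 4.4 applies.

(b) Put $W=(4+c_2)/(1-\rho_1)^3$ and $h=27W$. Choose an odd, smooth, compactly supported $f$ with
$$
f=1\ \text{ on }[1/9,\,2W],\qquad f=-h\ \text{ on }[h/9,\,2hW].
$$
Let $K\in\Omega$ and write $K_1=(k_1,k_2,k_3)$. The characteristic polynomial of $A_K$ is $P(z)=z^3+k_1z^2+k_2z+ak_3$. Its roots have modulus at most $\rho_1$. Hence $|k_1|\le3$ and $(1-\rho_1)^3\le|P(\pm1)|\le8$. Also $|K_2|\le c_2$.

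Choose $z\in\{1,-1\}$ with $|z+k_1-K_2|\ge1$. Then
$$
b:=\frac{z+k_1-K_2}{P(z)}\qquad\text{satisfies}\qquad \frac18\le|b|\le W .
$$
Substitution shows that $\xi=\big((y-f(y))/a,\ zy/a,\ y\big)$ solves $A_K\xi+C_K\phi(\xi)=z\xi$ whenever $y=bf(y)$. The last equation holds with $y=b$ if $b>0$, and with $y=h|b|$ if $b<0$.

Since $f$ is odd, the set $\{\pm\xi\}$ is invariant. The kernel is constant near each of these points, so the closed loop there is affine with stable linear part $A_K$. Consequently $\{\pm\xi\}$ has an invariant neighborhood that is bounded away from the origin.

We have $\|\xi\|<D:=3hW$. Replacing $f$ by $f(D\,\cdot)/D$ moves all these orbits into the open unit ball, and then $\mathcal C(K)=\infty$. The function $f$ does not depend on $a$ and is not linear on $[-1,1]$. This gives the bounds on $\ell,\ell'$ and the excitation condition.

When $\phi=0$, each $x_t^j$ depends either only on $x_0$ or only on the inputs. So $u=0$ is optimal, with cost of order $a^2$. The stated feedback gives $x^1_t=-\phi(x_t)$ for $t\ge1$, and hence $x_3=0$. Since $f$ is bounded, its states and inputs differ from the optimal linear ones by $O(1)$. The costs therefore differ by $O(a)$. ∎

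The computation also applies to sine kernels, which are used in the experiments of [1]. For $f(y)=40\sin y$, the ratio $f(y)/y$ takes every value in $[-8,8]$ on $[\pi/2,3\pi/2]$. Hence, for $\phi(x)=(40/a)\sin(x^3)$, every nominally stable kernel policy has a nonzero orbit of period at most two.

## 6 Proofs

This section contains the lemmas used above. Each applies to any plant satisfying Assumption 4.1, including $\Sigma^k$.

### 6.1 Proof of Theorem 4.2

Stability under real perturbations bounds the second singular value of $G_K$. Inside the disc it also bounds the first, with no dependence on the dimension or the gains.

**Lemma 6.1 (Real Perturbations).** *Let $\ell>0$, and suppose $\rho(A_K+C_K\Delta)<1$ for all real $\Delta$ with $\|\Delta\|\le\ell$. Then:*

*(a) $\sigma_2(G_K(\zeta))\le1/\ell$ for $|\zeta|\le1$.*

*(b) For real unit vectors $e,e'$, there is an analytic self-map $\omega$ of the open unit disc with $\omega(0)=0$ and $\ell\,e^\top G_Ke'=2\omega/(1+\omega^2)$.*

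*(c) $\sigma_1(G_K(\zeta))\le\dfrac{4r}{\ell(1-r)}$ for $|\zeta|\le r<1$.*

*Proof.* We have
$$\det\big(I-\zeta(A_K+C_K\Delta)\big)=\det(I-\zeta A_K)\det\big(I-\Delta G_K(\zeta)\big).$$
So $I-\Delta G_K(\zeta)$ is invertible for all such $\Delta$ and all $|\zeta|\le1$.

(a) Suppose $G=G_K(\zeta)$ has $\sigma_2>1/\ell$. Then $\|w\|\le\ell\|Gw\|$ on a two-dimensional complex subspace. The quadratic form $\ell^2(Gw)^\top(Gw)-w^\top w$ has a zero $w\ne0$ in that subspace. Put $x=Gw$. For every $\alpha\in\mathbb C$,
$$
2\big(\ell^2\|\operatorname{Re}\alpha x\|^2-\|\operatorname{Re}\alpha w\|^2\big)
=|\alpha|^2(\ell^2\|x\|^2-\|w\|^2)+\operatorname{Re}\big[\alpha^2(\ell^2x^\top x-w^\top w)\big]\ge0 .
$$
Thus $\operatorname{Re}\alpha x\mapsto\operatorname{Re}\alpha w$ is a well-defined real linear map of norm at most $\ell$. Extend it by zero on the orthogonal complement to obtain $\Delta$. Then $\Delta Gw=w$, a contradiction.

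(b) Taking $\Delta=s\,e'e^\top$ with $|s|\le\ell$ shows that $\ell\,e^\top G_Ke'$ omits $(-\infty,-1]\cup[1,\infty)$. This function vanishes at $0$. The map $z\mapsto2z/(1+z^2)$ sends the disc conformally onto the complement of those two rays. Compose with its inverse.

(c) By (b) and the Schwarz lemma, $|e^\top G_K(\zeta)e'|\le2r/(\ell(1-r^2))$. This bounds the norms of both $\operatorname{Re}G_K(\zeta)$ and $\operatorname{Im}G_K(\zeta)$. Add the two bounds. ∎

The next lemma is the classical optimality of static gains, stated for responses.

**Lemma 6.2 (Static Gains).** *Every response for the class $\Pi$ satisfies $\|g\|_\infty\ge\gamma_\Pi$.*

*Proof.* Fix $\gamma>\|g\|_\infty$. For small $\epsilon>0$, the function $\hat g=\big(g,\ \epsilon\zeta(I-\zeta A_0)^{-1}\big)$ has $\|\hat g\|_\infty<\gamma$. Its coefficients satisfy $\hat g_1=(g_1,\epsilon I)$ and $\hat g_{j+1}\equiv A\hat g_j$.

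For a square-summable real sequence $w=(w_t)_{t\le-1}$, define
$$
x_t(w)=\sum_{j\ge1}\hat g_jw_{t-j}\quad(t\le0),\qquad
q(w)=\sum_{t\le-1}\big(\gamma^2\|w_t\|^2-\|x_t(w)\|^2\big).
$$
Parseval's identity gives
$$q(w)\ge\|x_0(w)\|^2+(\gamma^2-\|\hat g\|_\infty^2)\|w\|^2,$$
so $q$ is the square of an equivalent Hilbert norm. The map $w\mapsto x_0(w)$ is bounded and onto. Hence
$$S(\xi)=\min\{q(w):x_0(w)=\xi\}$$
is a positive definite quadratic form, and its minimizer $w^\xi$ is linear in $\xi$.

Define $A'\xi=\sum_{j\ge1}\hat g_{j+1}w^\xi_{-j}$. Then $A'\equiv A$, so $A'=A_K$ and $g_1=C_K$ for some $K\in\Pi$. Shift $w^\xi$ one step into the past and put $(v,0)$ at time $-1$. The new sequence has $x_{-1}=\xi$ and $x_0=A_K\xi+C_Kv$. Therefore
$$
S(A_K\xi+C_Kv)\le S(\xi)+\gamma^2\|v\|^2-\|\xi\|^2 .
$$
Taking $v=0$ shows that $K$ is nominally stable. Summing along trajectories that start at the origin gives $\|G_K\|_\infty\le\gamma$. ∎

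We now turn a linear instability into a trap.

**Lemma 6.3 (One Trap).** *Let $K$ be nominally stable, and suppose $\rho(A_K+C_K\Delta)\ge1$ for a real $\Delta$ with $\|\Delta\|<\ell$. Then there exist:*

- *a smooth $\ell$-Lipschitz map $f$ with compact support in $\mathbb R^n\setminus\{0\}$;*
- *a compact set $\mathcal U\subset\mathbb R^n\setminus\{0\}$ with nonempty interior;*
- *an open neighborhood $\mathcal N$ of $K$;*

*such that*
$$
A_{K'}x+C_{K'}f(x)\in\mathcal U\qquad\text{for all }x\in\mathcal U,\ K'\in\mathcal N .\tag{6.1}
$$

*Proof.* **A periodic orbit.** Shrink $\Delta$ until $A_K+C_K\Delta$ has an eigenvalue $z$ on the unit circle. Let $\xi$ be an eigenvector, chosen real if $z=\pm1$.

If $z\ne\pm1$, then $X=(\operatorname{Re}\xi,\operatorname{Im}\xi)$ has rank two. For a root of unity $z'$ near $z$, put
$$
\xi'=(z'I-A_K)^{-1}C_K\Delta\xi,\qquad X'=(\operatorname{Re}\xi',\operatorname{Im}\xi'),\qquad
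\Delta'=\Delta+\Delta(X-X')(X')^\dagger ,
$$
where $\dagger$ denotes the pseudoinverse. As $z'\to z$, we have $\xi'\to\xi$ and $\Delta'\to\Delta$. Moreover $\Delta'\xi'=\Delta\xi$, so $(A_K+C_K\Delta')\xi'=z'\xi'$.

We may therefore assume that $z$ is a root of unity. The set $O=\{\operatorname{Re}(z^t\xi):t\ge0\}$ is then finite, avoids $0$, and is invariant under $A_K+C_K\Delta$.

**Flattening.** Choose $\epsilon>0$ with $(1+\epsilon)\|\Delta\|\le\ell$. Take smooth cutoffs with values in $[0,1]$ as follows.

- The function $\chi$ has compact support away from $0$, equals $1$ near $O$, and satisfies $\|x\|\|\nabla\chi(x)\|\le\epsilon$.
- For $o\in O$, the function $\chi_o$ equals $1$ near $o$ and satisfies $\|x-o\|\|\nabla\chi_o(x)\|\le\epsilon$. These functions have disjoint supports in the interior of $\{\chi=1\}$.

Slowly varying functions of $\log\|x\|$ and $\log\|x-o\|$ provide such cutoffs. Set
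$$
\Psi(x)=\chi(x)x-\sum_{o\in O}\chi_o(x)(x-o),\qquad f=\Delta\Psi .
$$
The Jacobian of $\Psi$ is $(1-\chi_o)I-(x-o)\nabla\chi_o^\top$ on the support of $\chi_o$, and $\chi I+x\nabla\chi^\top$ elsewhere. Its norm is at most $1+\epsilon$. So $f$ is $\ell$-Lipschitz, and it equals the constant $\Delta o$ near each $o$.

**Trapping.** Choose a norm in which $A_K$ contracts by a factor $\vartheta<1$. Let $\mathcal U$ be the union of the closed $\delta$-balls around the points of $O$ in this norm. Take $\delta$ so small that each ball avoids $0$ and $f$ is constant on it. Under $K$, each ball maps into a ball of radius $\vartheta\delta$ centered in $O$. The margin $(1-\vartheta)\delta$ gives (6.1) for all nearby $K'$. ∎

Combining the traps reverses the order of the quantifiers.

**Lemma 6.4 (One Kernel for All Policies).** *Let $\Pi\in\{\mathrm{lin},\mathrm{ker}\}$. Suppose every nominally stable $K\in\Pi$ has $\rho(A_K+C_K\Delta)\ge1$ for some real $\Delta$ with $\|\Delta\|<\ell$. Then the conclusions of Theorem 4.2(b) and (c) hold for every $\ell'>0$.*

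*Proof.* By Lemma 6.3 and the Lindelöf property, there are triples $(f_j,\mathcal U_j,\mathcal N_j)$, $j\ge1$, whose neighborhoods cover all nominally stable $K\in\Pi$.

Replacing $f_j$ by $sf_j(\cdot/s)$ and $\mathcal U_j$ by $s\,\mathcal U_j$ preserves (6.1) and the Lipschitz constant. It divides the curvature by $s$. Choose the scales successively so that each $f_j$ has curvature at most $\ell'$ and
$$
\operatorname{supp}f_j\cup\mathcal U_j\subset\{a_j<\|x\|<b_j\},\qquad 0<a_j<b_j<a_{j+1},\qquad p_ja_{j+1}^2\ge j .
$$
Here $p_j=\mathbb P(|Z|\ge\sqrt2\,b_j)$ for a standard normal variable $Z$. The supports are disjoint and $a_j\to\infty$. Hence $\phi=\sum_jf_j$ is a smooth $\ell$-kernel of curvature at most $\ell'$.

If $K$ is nominally stable, it lies in some $\mathcal N_j$. With positive probability $x_0\in\mathcal U_j$, and then the state never leaves $\mathcal U_j$. So $\mathcal C(K)=\infty$.

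Otherwise, $y^*A_K=zy^*$ for some complex unit vector $y$ and some $|z|\ge1$. One of $\operatorname{Re}y$ and $\operatorname{Im}y$ has norm at least $1/\sqrt2$, so the event $|y^*x_0|\ge b_j$ has probability at least $p_j$. On this event, induction gives $\phi(x_t)=0$ and $|y^*x_{t+1}|\ge b_j$ for as long as $\|x_t\|\le a_{j+1}$. Thus the norm of the state either stays at least $b_j$ forever or eventually exceeds $a_{j+1}$. In both cases $\sum_t\|x_t\|^2\ge a_{j+1}^2$. It follows that $\mathbb E\sum_t\|x_t\|^2\ge j$ for every $j$. This proves (b).

For (c), note that the state trajectory depends on $K$ only through $BK$. We may thus assume that the columns of $K$ are orthogonal to $\ker B$. Under this restriction $\Omega\cap\Pi$ is compact, so finitely many sets $\mathcal N_1,\dots,\mathcal N_J$ cover it.

Take $D_0=b_J$ and $\phi=f_0+f_1+\dots+f_J$. The components of $f_0$ are sufficiently small nonzero bump functions with disjoint supports in $\{0<\|x\|<a_1\}$. The traps again give infinite cost. If $\alpha^\top x+\eta^\top\phi(x)$ vanishes on the ball, then points near the origin give $\alpha=0$, and the bumps give $\eta=0$. This proves the excitation condition. ∎

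### 6.2 Proof of Theorem 4.4

It remains to show that adjoint trajectories which the input cannot detect must decay, even under time-varying perturbations.

**Lemma 6.5 (Adjoint Decay).** *Let $\ell<\beta$. There is an integer $T$ such that $\|y_T\|\le\frac14\|y_0\|$ whenever*
$$
B^\top y_s=0,\qquad\|y_{s+1}-A^\top y_s\|\le\ell\|C^\top y_s\|\qquad(0\le s<T).\tag{6.2}
$$

*Proof.* Put $L=\max(1,\|A\|+\ell\|C\|)$, so that $\|y_{s+1}\|\le L\|y_s\|$. Fix $\beta'\in(\ell,\beta)$. By the Hautus test and compactness, there is $\kappa>0$ such that $\|(zI-A^\top)y\|\ge\kappa\|y\|$ whenever $B^\top y=0$ and $1\le|z|\le L$.

**A three-point inequality.** Let $r\in[1,L]$. For a finitely supported sequence $\eta$ in $\ker B^\top$, set $(D\eta)_s=r\eta_{s+1}-A^\top\eta_s$. Parseval's identity gives both $\|D\eta\|\ge\beta'\|C^\top\eta\|$ and $\|D\eta\|\ge\kappa\|\eta\|$. A convex combination yields
$$
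\|D\eta\|\ge\ell\|C^\top\eta\|+\theta\|\eta\|,\qquad\theta=(1-\ell/\beta')\kappa .\tag{6.3}
$$
Choose $q\in(0,1)$ with $L(q^{-1}-1)\le\theta/2$. Then choose $m\ge1$ with $16Lq^m\le\theta$.

Suppose $y_0,\dots,y_{2m}$ lie in $\ker B^\top$ and consecutive terms satisfy the inequality in (6.2). Put $\eta_s=q^{|s-m|}r^{-s}y_s$ for $0\le s\le2m$, and $\eta_s=0$ otherwise. For $0\le s<2m$,
$$
\|(D\eta)_s\|\le\ell\|C^\top\eta_s\|+\tfrac\theta2\|\eta_{s+1}\|.
$$
The only other possibly nonzero entries of $D\eta$ are $r\eta_0$ and $-A^\top\eta_{2m}$. Comparing with (6.3) gives $\frac\theta2\|\eta\|\le L(\|\eta_0\|+\|\eta_{2m}\|)$. With $\mu=r^m$, the choice of $m$ then implies
$$
\|y_m\|\le\tfrac14\max\big(\mu\|y_0\|,\ \mu^{-1}\|y_{2m}\|\big)\qquad\text{for all }\mu\in[1,L^m].\tag{6.4}
$$

**Slow decay forces accelerating growth.** Let $T=Nm+1$, and consider a sequence satisfying (6.2). If some $y_s$ vanishes, then $y_T=0$. Otherwise, define
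$$\varrho_j=\|y_{jm}\|/\|y_{(j-1)m}\|\le L^m\qquad(1\le j\le N).$$
Suppose $\varrho_j\ge1/2$ for some $j<N$. Apply (6.4) to the window centered at $jm$, with $\mu=\max(1,\varrho_j)$. The first term in the maximum is at most $2\|y_{jm}\|$, so the second must be at least $4\|y_{jm}\|$. Hence $\varrho_{j+1}\ge4\varrho_j$.

Fix $J$ with $4^J>2L^m$. Since no ratio exceeds $L^m$, we must have $\varrho_j<1/2$ for all $j\le N-J$. Therefore
$$\|y_T\|\le2^{-(N-J)}L^{Jm+1}\|y_0\|,$$
and a large enough $N$ completes the proof. ∎

## 7 Conclusions

For many coupled copies of any plant, a kernel policy of finite cost is guaranteed up to the full-information $H_\infty$ radius and, asymptotically, no further. No change of initialization or optimization method can pass this limit. A larger policy class can, up to the distance to unstabilizability.

Our results concern the existence of good policies. We do not claim that policy gradient finds the best one throughout the range where they exist. Two other questions remain open: the exact tolerance of a single general plant, and how the tolerance changes under a prescribed bound on $\ell'D_0$.
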